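# Self-calibration of high-dimensional log contrast models with measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corrections for multiplicative measurement errors in log contrast regression take the error variance from replicates or external data. We ask whether the zero-sum constraint on the coefficients can supply it instead. For logistic normal compositions with lognormal errors of unknown common variance, we determine when it can. The answer is often yes even for independent taxa, where the unconstrained model is not identifiable. For $s$ active taxa among $p$ independent ones, the minimax error is of order $s\{\log(ep/s^2)/n\}^{1/2}$ if $s\le\sqrt p$ and $s\{n\log(es^2/p)\}^{-1/2}$ otherwise, divided by an explicit identification strength. The second rate is slower than the one available from absolute abundances. We also establish sign consistency and a faster rate for strong signals, and extend the method to sparsely dependent taxa.

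## 1 Introduction

Compositional data record the shares of a whole rather than the sizes of its parts, and they are the usual output of microbiome sequencing. The standard regression model for such predictors is the log contrast model (Aitchison and Bacon-Shone, 1984), which is linear in the log proportions with coefficients that sum to zero. Lin et al. (2014) extended it to high dimensions.

Sequencing distorts abundances by multiplicative factors (McLaren et al., 2019), and ignoring these errors biases the coefficients. For ordinary covariates, corrections were developed by Loh and Wainwright (2012), Belloni et al. (2017) and Datta and Zou (2017). For compositions, Shi et al. (2022) derived a correction from a model for read counts. Tan et al. (2024) worked directly with the proportions and proposed the Eric Lasso. Zhao and Wang (2024) added confidence intervals, and Li and Wang (2026) added aggregation along a tree. The last three methods require the error covariance to be known, or estimated from replicates or external data. Tan et al. leave the case without such information to future work.

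There is a classical reason for this requirement. A normal errors-in-variables model with unknown error variance is not identifiable (Reiersøl, 1950; Ben-Moshe, 2021). With independent covariates, sparsity does not help. A log contrast model, however, comes with one more equation. Tan et al. tabulate the sum of the fitted coefficients as a check on interpretability. That sum depends on how much error has been corrected for, which suggests our question: *can one find the error variance by correcting until the coefficients sum to zero, and how accurate can the result be?*

For independent taxa we characterize identification and obtain matching upper and lower bounds, for sparsity up to a constant fraction of $p$. The bounds show that normalizing abundances to proportions costs nothing when $s\le\sqrt p$. When $s$ is of order $p$, it raises the necessary sample size from $p$ to $p^2/\log p$. For taxa with a sparse covariance or precision matrix, we give a polynomial-time estimator that is minimax optimal when $s\le p^{1/2-\delta}$. To our knowledge, these are the first consistency results for this model that use no outside measurement of the error variance.

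Identifying error variances through restrictions on coefficients is an old idea in econometrics; see Griliches and Hausman (1986) for panel data. Sparse dependence among absolute abundances was used by Cao et al. (2019) for covariance estimation. The two branches of our rate have counterparts in the Gaussian sequence model. The first arises in estimating the sum of a sparse vector (Collier et al., 2017). The second arises in estimating the location of an empirical null distribution (Kotekal and Gao, 2024). We show that these two problems govern the whole coefficient vector here, and our proofs adapt methods from both.

Section 2 describes the model and the estimators. Section 3 states the theoretical results, and Section 4 discusses their limits. Proofs are in the supplementary materials.

## 2 Methods

### 2.1 Preliminaries

Let $W_i\in\mathbb R^p$ hold the log absolute abundances in sample $i$, and let $U_{ij}=e^{W_{ij}}/\sum_l e^{W_{il}}$. We observe $(O_i,y_i)$, where
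$$
y_i=\beta_0+\sum_{j=1}^p\beta_j^*\log U_{ij}+\epsilon_i,\qquad \sum_{j=1}^p\beta^*_j=0,\qquad O_{ij}=\frac{U_{ij}e^{B_{ij}}}{\sum_l U_{il}e^{B_{il}}}. \tag{1}
$$
The variables $W_i\sim N(\mu,\Sigma)$, $B_i\sim N(\mu_B,\tau^2I)$ and $\epsilon_i\sim N(0,\sigma^2)$ are all independent, and every parameter is unknown. The mean $\mu_B$ allows an arbitrary systematic bias for each taxon. This includes the first simulation scenario of Tan et al. (2024). We call the taxa *independent* if $\Sigma$ is diagonal.

Let $P=I-\mathbf 1\mathbf 1^T/p$. The centered log ratios $Z_i=P\log O_i=P(W_i+B_i)$ determine $O_i$, and $y_i=\beta_0+W_i^T\beta^*+\epsilon_i$. An orthogonal transformation of the samples removes all means at the cost of one observation. We therefore take the means to be zero, and write the sample size as $2n$ so that it can be halved. The law of the data depends only on
$$
V=\Sigma+\tau^2I,\qquad \rho=\Sigma\beta^*,\qquad \omega=\operatorname{Var}(y_i).
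$$

Write $v_j=V_{jj}$, let $S$ be the support of $\beta^*$, and let $\|\cdot\|$ be the Euclidean or operator norm. The estimators use upper bounds $s\ge|S|$ and $T\ge\tau^2$, and the constant $M$ of Condition 1 below. Put $K=M+T$. The map $\Pi_s$ keeps the $s$ entries of a vector that are largest in absolute value, subtracts their mean from them, and sets the others to zero.

### 2.2 Calibration by the zero-sum constraint

If the error variance were $t$, the corrected coefficients and their sum would be
$$
\beta(t)=(V-tI)^{-1}\rho,\qquad h(t)=\mathbf 1^T\beta(t). \tag{2}
$$
Since $\beta(\tau^2)=\beta^*$, the true variance is a root of $h$. For independent taxa, $h(t)=\sum_j\rho_j/(v_j-t)$. For example, if only taxa 1 and 2 are active and $v_1\ne v_2$, then $\tau^2=(\rho_1v_2+\rho_2v_1)/(\rho_1+\rho_2)$.

Two difficulties arise in high dimensions. Effects too small to be selected still contribute to $h$. Moreover, the covariance of $Z_i$ and $y_i$ is $P\rho$, so $\rho$ is seen only up to a common shift. For independent taxa we proceed as follows.

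*Step 1.* From the first half of the sample, compute $Y=Z^Ty/\|y\|$. From the second half, compute $\hat\Gamma=Z^TZ/n$ and the residual mean square $\hat d_j$ in the regression of column $j$ of $Z$ on $y$. Let
$$
\hat v_j=\frac{p\hat\Gamma_{jj}-\operatorname{tr}(\hat\Gamma)/(p-1)}{p-2},
$$
truncated to $[T+1/M,K]$, and put $\hat w_j(t)=1/(\hat v_j-t)$. From now on, $y$ refers to the first half.

*Step 2.* Let $\bar s=\max(s,\sqrt p)$ and $u_l=2^{-l}\{\log(e\bar s^2/p)/(2K)\}^{1/2}$. Estimate the shift by any $\hat m$ that minimizes, to within $1/p$, the function
$$
x\mapsto\sup_{l\ge0}\Big|\frac1p\sum_{j=1}^p e^{u_l^2\hat d_j/2}\sin\{u_l(Y_j-x)\}\Big|. \tag{3}
$$

*Step 3.* Let $\eta$ be soft thresholding at level $\lambda$, where $\lambda=1+\{2K\log(ep/s^2)\}^{1/2}$ if $s\le\sqrt p$ and $\lambda=0$ otherwise. Estimate $\tau^2$ by
$$
\hat t\in\arg\min_{0\le t\le T}|\hat H(t)|,\qquad \hat H(t)=\sum_{j=1}^p\hat w_j(t)\,\eta(Y_j-\hat m). \tag{4}
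$$

*Step 4.* Let $\tilde m$ be the median of the $Y_j$, let $\zeta=2(K\log p)^{1/2}$, and let $\hat S=\{j:|Y_j-\tilde m|>2\zeta\}$. With $\hat\theta_j=(Y_j-\tilde m)1\{j\in\hat S\}$, set
$$
\hat\beta=\Pi_s(b),\qquad b_j=n^{-1}\|y\|\,\hat w_j(\hat t)\,\hat\theta_j. \tag{5}
$$

When all nonzero effects are strong, a simpler version is more accurate. For $j\in\hat S$, let $\check\theta_j$ be $Y_j$ minus the average of $Y$ outside $\hat S$. Let $\check t$ minimize $|\sum_{j\in\hat S}\hat w_j(t)\check\theta_j|$ over $[0,T]$. Obtain $\check\beta$ by centering the entries $n^{-1}\|y\|\hat w_j(\check t)\check\theta_j$ over $\hat S$, with zeros elsewhere.

***Remark 1***: The estimators use the compositions only through $Z$, so they are scale invariant and need no reference taxon. Step 2 follows the characteristic function approach of Cai and Jin (2010) and Kotekal and Gao (2024), modified for correlated noise with unequal variances. The order of the threshold in Step 3 is that of Collier et al. (2017).

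### 2.3 Dependent taxa

For dependent taxa we look for a variance at which some sparse zero-sum vector fits the corrected moment equations. Using either half of the sample, let $R(t,b)=Z^T(y-Zb)/n+tb$. For each $t$ on a grid of $[0,T]$ with mesh at most $1/n$, solve the linear program
$$
\min\|b\|_1\quad\text{subject to}\quad \mathbf 1^Tb=0,\quad \|R(t,b)\|_\infty\le C_\lambda(\log p/n)^{1/2}. \tag{6}
$$
This is a corrected Dantzig selector (Candès and Tao, 2007). Apply $\Pi_s$ to a solution and call the result $b_t$. Discard $t$ if (6) is infeasible or $\|b_t\|>2M^2$.

Let $\|x\|_{(s)}$ be the Euclidean norm of the $s$ entries of $x$ that are largest in absolute value. We choose $\tilde t$ to minimize $\|R(t,b_t)\|_{(s)}$ over the remaining grid points, and set $\tilde\beta=b_{\tilde t}$.

## 3 Theoretical analysis

Fix $T>0$, $M\ge3$ and an integer $k\ge1$. The constants $c,C,c_0,\dots$ depend only on these, and $c_0$ is sufficiently small. We take $s\ge2$ and use three conditions.

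**Condition 1.** We have $|S|\le s$ and $\tau^2\le T$, and the eigenvalues of $\begin{pmatrix}V-TI&\rho\\ \rho^T&\omega\end{pmatrix}$ lie in $[1/M,M]$.

**Condition 2.** For some $\Delta>0$, $|h(t)|\ge\Delta|t-\tau^2|$ for all $t\in[0,T]$.

**Condition 3.** Either $\Sigma$ or $\Sigma^{-1}$ has at most $k$ nonzero entries in each row, and $\|(V-tI)^{-1}\mathbf 1\|_\infty\le M$ for all $t\in[0,T]$.

Condition 1 bounds the scale of the problem. It also implies that no $t\in[0,T]$ can be rejected merely because it would give a negative variance. Condition 2 says that $\tau^2$ is the only root of $h$ and is simple, so $\Delta$ measures the strength of identification. Condition 3 follows from Condition 1 for independent taxa. No irrepresentable condition is needed.

**Theorem 1 (identification).** *Suppose the taxa are independent, Condition 1 holds and $p>2s$.*

*(a) The models satisfying these assumptions that give the same law of the data are exactly those with parameters $(t,\beta(t))$ in place of $(\tau^2,\beta^*)$, where $t\in[0,T]$ and $h(t)=0$. In the regression of $y$ on $W$ without the zero-sum constraint, every $t\in[0,T]$ gives the same law, even if $W+B$ is observed.*

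*(b) The function $h$ vanishes identically if and only if the coefficients sum to zero within every class of taxa having the same variance. Otherwise it has at most $s-1$ roots.*

*(c) Fix $V$, $\tau^2$ and a set $S$ of size $s$. Let the numbers $v_j$, $j\in S$, have minimum $v_-$, maximum $v_+$ and standard deviation $\varsigma>0$. Draw $\beta^*_S\sim N\{0,(I-\mathbf 1\mathbf 1^T/s)/s\}$. For every $\alpha>0$, Condition 2 holds with $\Delta=\alpha\varsigma/K^2$ with probability at least*
$$
1-\alpha-\frac1\pi\log\frac{v_-(v_+-T)}{v_+(v_--T)}.
$$

***Remark 2***: Identification comes from unequal variances, which make the errors attenuate different coefficients by different amounts. The bound in (c) is free of $s$ and $p$. For example, suppose the true log abundances have unequal variances between 1 and 2, with $\tau^2=1/4$ and $T=1/2$. Then the probability of a second root is below $0.09$.

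We now turn to accuracy. Let $\Theta(s,\Delta)$ be the set of models with independent taxa that satisfy Conditions 1 and 2. Let $r_n$ be the infimum of all $r$ for which some estimator is within distance $r$ of $\beta^*$ with probability at least $0.9$, throughout $\Theta(s,\Delta)$. Define
$$
\psi=\begin{cases}s\{\log(ep/s^2)\}^{1/2},& s\le\sqrt p,\\ s\{\log(es^2/p)\}^{-1/2},& s>\sqrt p.\end{cases}
$$

**Theorem 2 (minimax rate).** *For $3\le s\le c_0p$, $0<\Delta\le c_0$ and every $n$,*
$$
c\min\Big\{1,\frac{\psi}{\Delta\sqrt n}\Big\}\le r_n\le C\min\Big\{1,\frac{\psi}{\Delta\sqrt n}\Big\}.
$$
*The same bounds hold for estimating $\tau^2$. The estimators (4) and (5) have errors at most $C\psi/(\Delta\sqrt n)$ with probability at least $0.9$ whenever $\psi\le c_1\sqrt n$. If the noisy log absolute abundances $W_i+B_i$ are observed, the displayed bounds hold with $\psi$ unchanged for $s\le\sqrt p$ and replaced by $\sqrt p$ for $s>\sqrt p$.*

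***Remark 3***: When $\tau^2$ is known, the error is at most of order $(s\log p/n)^{1/2}$. Thus for $s\le p^{1/2-\delta}$, with $\delta>0$ fixed, self-calibration costs a factor $\sqrt s/\Delta$ in the worst case. Beyond $\sqrt p$ there is a further cost that is specific to compositions. Many weak effects can imitate the common shift in $Y$, and an error in that shift enters the sum of the coefficients $p$ times.

The worst case in Theorem 2 is caused by effects that cannot be detected individually. A minimum signal condition removes it.

**Theorem 3 (sign consistency and error bound for strong signals).** *Consider a model in $\Theta(s,\Delta)$ with $s\le c_0p$ and $\min_{j\in S}|\beta^*_j|\ge C_1(\log p/n)^{1/2}$, where $C_1$ is sufficiently large. Then:*

*(a) $\operatorname{sgn}(\check\beta)=\operatorname{sgn}(\beta^*)$ with probability at least $1-C/p$;*

*(b) $|\check t-\tau^2|+\|\check\beta-\beta^*\|\le C(1+\Delta^{-1})(s/n)^{1/2}$ with probability at least $0.9$.*

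***Remark 4***: For $\Delta$ bounded below, (b) is the rate of least squares on the true support with error-free data. For independent taxa all the vectors $\beta(t)$ have the same signs, so it is the magnitudes that require calibration.

**Theorem 4 (dependent taxa).** *Suppose Conditions 1 and 3 hold, $s\le c_0p$, $C_\lambda$ is a sufficiently large constant and $n\ge Cs\log p$. With probability at least $1-C/p$,*
$$
|h(\tilde t)|\le Cs(\log p/n)^{1/2},\qquad \|\tilde\beta-\beta(\tilde t)\|\le C(s\log p/n)^{1/2}.
$$
*If Condition 2 also holds, then on the same event*
$$
|\tilde t-\tau^2|+\|\tilde\beta-\beta^*\|\le C(\sqrt s+s/\Delta)(\log p/n)^{1/2}.
$$

***Remark 5***: This class contains $\Theta(s,\Delta)$. By Theorem 2, the last bound is therefore minimax when it is below one, $3\le s\le p^{1/2-\delta}$ and $\Delta\le c_0$. Dependence can also replace unequal variances. In the first simulation scenario of Tan et al. (2024), $\Sigma_{jl}=2^{-|j-l|}$, $\beta_1^*=1.2$ and $\beta_p^*=0$. There $\Sigma^{-1}$ is tridiagonal and $\Sigma^{-1}\mathbf 1=(2,1,\dots,1,2)^T/3$. Hence $h'(\tau^2)=\mathbf 1^T\Sigma^{-1}\beta^*=0.4$, and the true variance is a simple root.

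## 4 Discussion

The zero-sum constraint is usually imposed to make a log contrast model interpretable. We have shown that it also carries information about the measurement errors, and have determined how much for independent taxa.

One equation can identify only one parameter. Our results therefore concern a common error variance, and do not cover the general error covariance that Tan et al. (2024) allow when it is known. We have also assumed normality and known bounds $s$, $T$ and $M$. The tuning constants are chosen for the proofs, and we have not studied numerical performance. For dependent taxa, the exact rate when $s$ is near or above $\sqrt p$ remains open.

# Supplementary Materials

## A Proofs

We first collect some notation and elementary facts. Under Condition 1, $\|\rho\|\le M$, $\|\beta^*\|\le M^2$, and $V-tI$ has eigenvalues in $[1/M,K]$ for $t\in[0,T]$. Since $\rho=(V-\tau^2I)\beta^*$,
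$$
\beta(t)-\beta^*=(t-\tau^2)(V-tI)^{-1}\beta^*,\qquad \|\beta(t)-\beta^*\|\le M^3|t-\tau^2|. \tag{S.1}
$$
Put $w_j(t)=1/(v_j-t)$. Both $w_j$ and $\hat w_j$ lie in $[1/K,M]$. Also $\hat w_j'=\hat w_j^2$ and $|\hat w_j-w_j|\le M^2|\hat v_j-v_j|$.

The rate satisfies
$$
\psi\ge\min(s,\sqrt p),\qquad \psi^2\ge c\,(s+u_0^4)\log p. \tag{S.2}
$$
For $s\le\sqrt p$, use $\log p\le(1+2\log s)\log(ep/s^2)$ and the fact that $u_0$ is constant. For $s>\sqrt p$, use $\log(es^2/p)\le\min\{s^2/p,\log(ep)\}$.

We write $X\lesssim_P x$ if $\operatorname{pr}(|X|>Cx)$ can be made smaller than any prescribed number, uniformly over the model, by taking $C$ large and $c_0,c_1$ small. Note that $s\le c_0p$ forces $p$ to be large.

We use two standard inequalities. If $\xi$ is normal with covariance at most $KI$, the Gaussian Poincaré inequality gives $\operatorname{Var}F(\xi)\le K\,E\|\nabla F(\xi)\|^2$ for Lipschitz $F$. For a continuously differentiable random function $f$,
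$$
E\sup_{[0,T]}|f|\le E|f(0)|+\int_0^TE|f'(t)|\,dt. \tag{S.3}
$$

**Lemma 1.** *For every $b\in\mathbb R^p$, $\|\Pi_s(b)-\beta^*\|\le5\|b-\beta^*\|$.*

*Proof.* Let $b'$ keep the $s$ largest entries of $b$. It is a best $s$-sparse approximation to $b$, so $\|b'-\beta^*\|\le2\|b-\beta^*\|$. Centering moves it by $|\mathbf 1^T(b'-\beta^*)|/\sqrt s\le\sqrt2\|b'-\beta^*\|$. ∎

In Lemmas 2–4 the taxa are independent, Condition 1 holds and $s\le c_0p$. In particular, $\rho$ has support $S$.

**Lemma 2.** *Given $y$, we have $Y=\theta+m\mathbf 1+\xi$, where*
$$
\theta=\|y\|\rho/\omega,\qquad m=-\mathbf 1^T\theta/p,\qquad \xi\sim N(0,\Xi),\qquad \Xi=P(V-\rho\rho^T/\omega)P\preceq KI.
$$
*Also $E(\hat v_j-v_j)^2\le C/n$. Put $d_j=\Xi_{jj}$. If $n\ge C\log p$, then with probability at least $1-C/p$,*
$$
\max_j\big(|\hat v_j-v_j|+|\hat d_j-d_j|\big)\le C\sqrt{\frac{\log p}n},\qquad \max_j|\xi_j|\le\zeta,\qquad \frac12\le\frac{\|y\|^2}{n\omega}\le2. \tag{S.4}
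$$

*Proof.* Given $y$, the rows of $Z$ are independent $N(y_iP\rho/\omega,\Xi)$, which gives the representation.

The matrix $\Gamma=PVP$ has $\Gamma_{jj}=(1-2/p)v_j+\operatorname{tr}(V)/p^2$ and $\operatorname{tr}\Gamma=(1-1/p)\operatorname{tr}V$. So before truncation $\hat v_j$ is unbiased. It is an average of $n$ independent variables with bounded subexponential norm, and truncation only reduces its error. Finally, $(n-1)\hat d_j/d_j\sim\chi^2_{n-1}$ and $\|y\|^2/\omega\sim\chi^2_n$. Bernstein's inequality, the normal tail bound and a union bound give (S.4). ∎

**Lemma 3.** *Suppose $\psi\le c_1\sqrt n$. Then $|\hat m-m|\lesssim_Pp^{-1/2}$ if $s\le\sqrt p$, and $|\hat m-m|\lesssim_P\psi/p$ otherwise.*

*Proof.* Condition on $y$ and on the second half of the sample. By (S.2) and (S.4), we may assume $u_0^2\max_j|\hat d_j-d_j|\le1$. For $0<u\le u_0$, put
$$
\Phi(u)=\frac1p\sum_je^{u^2\hat d_j/2+iu(\theta_j+\xi_j)},\qquad A(u)=\frac1p\sum_je^{u^2(\hat d_j-d_j)/2}.
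$$
Each exponential in $A(u)$ lies in $[1/2,2]$. Hence $A(u)\ge1/2$ and $|E\Phi(u)-A(u)|\le4s/p$.

The Poincaré inequality gives $E|\Phi(u)-E\Phi(u)|^2\le eKu^2e^{Ku^2}/p$. Summing the square roots over the frequencies $u_l$,
$$
E\sup_l|\Phi(u_l)-E\Phi(u_l)|\le Cu_0(e\bar s^2/p)^{1/4}p^{-1/2}\le C\bar s/p.
$$
Thus $D=\sup_l|\Phi(u_l)-A(u_l)|\lesssim_P\bar s/p$.

The average in (3) is the imaginary part of $e^{-iu_l(x-m)}\Phi(u_l)$. It is therefore within $D$ of $-A(u_l)\sin\{u_l(x-m)\}$. Comparing $x=\hat m$ with $x=m$ gives
$$
\sup_l|\sin\{u_l(\hat m-m)\}|\le4D+2/p.
$$
For every real $z$, we have $\sup_{l\ge0}|\sin(2^{-l}z)|\ge\min(|z|,1)/3$. Since $\bar s/p$ is small, it follows that $u_0|\hat m-m|\lesssim_P\bar s/p$. This is the claim. ∎

**Lemma 4.** *Suppose $\psi\le c_1\sqrt n$, and let $H(t)=\sum_jw_j(t)\theta_j=\|y\|h(t)/\omega$. Then $\sup_{[0,T]}|\hat H-H|\lesssim_P\psi$.*

*Proof.* Expectations are again conditional on $y$ and the second half. Put $X_j=\theta_j+\xi_j$ and $Q=\#\{j:|X_j|>\lambda-1\}$. If $s>\sqrt p$, then $Q=p$. Otherwise
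$$
EQ\le s+2pe^{-(\lambda-1)^2/(2K)}\le2s^2.
$$
Write $\hat H-H=f_1+f_2+f_3+f_4$, where
$$
\begin{aligned}
f_1&=\sum_j(\hat w_j-w_j)\theta_j, & f_2&=\sum_j\hat w_j\{E\eta(X_j)-\theta_j\},\\
f_3&=\sum_j\hat w_j\{\eta(X_j)-E\eta(X_j)\}, & f_4&=\sum_j\hat w_j\{\eta(X_j+m-\hat m)-\eta(X_j)\}.
\end{aligned}
$$

Since $\|\theta\|\lesssim_P\sqrt n$, the Cauchy–Schwarz inequality and Lemma 2 give
$$
\sup|f_1|\le M^2\|\theta\|\Big\{\sum_{j\in S}(\hat v_j-v_j)^2\Big\}^{1/2}\lesssim_P\sqrt s. \tag{S.5}
$$

The terms of $f_2$ outside $S$ vanish because $\eta$ is odd. Hence $\sup|f_2|\le Ms\lambda\le C\psi$.

By the Poincaré inequality, $f_3(t)$ and $f_3'(t)$ have variances at most $C\,EQ$. So (S.3) gives $\sup|f_3|\lesssim_P\min(s,\sqrt p)$.

When $|\hat m-m|\le1$, only the indices counted by $Q$ contribute to $f_4$. Then $\sup|f_4|\le MQ|\hat m-m|$. By Lemma 3, this is $\lesssim_Ps^2/\sqrt p\le s$ if $s\le\sqrt p$, and $\lesssim_P\psi$ otherwise. Now apply (S.2). ∎

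### Proof of Theorem 1

(a) The law of the data determines $\omega$, $P\rho$ and the variances $v_j+v_l$ of the pairwise log ratios. Since $p\ge3$, these variances determine $V$. Two $s$-sparse vectors that differ by a multiple of $\mathbf 1$ are equal when $p>2s$, so $\rho$ is also determined. An equivalent model with error variance $t$ must therefore have coefficients $\beta(t)$, and the constraint forces $h(t)=0$.

Conversely, fix any $t\in[0,T]$. Take latent covariance $V-tI$, error variance $t$, coefficients $\beta(t)$ and residual variance $\omega-\rho^T(V-tI)^{-1}\rho$, which is positive by Condition 1. This regression on $W$ reproduces $(V,\rho,\omega)$ and has support $S$. It is a log contrast model exactly when $h(t)=0$.

(b) The rational function $h(t)=\sum_{j\in S}\rho_j/(v_j-t)$ has residue $-(v-\tau^2)\sum_{j:v_j=v}\beta^*_j$ at $v$. It vanishes identically exactly when all these residues do. Otherwise its numerator is a nonzero polynomial of degree at most $s-1$.

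(c) We bound the number of crossings by the length of a curve, as in Edelman and Kostlan (1995). By (S.1), $h(t)=(t-\tau^2)f(t)$ with $f(t)=\sum_{j\in S}\beta^*_jw_j(t)$. Let $a(t)$ have entries $a_{jl}=w_j-w_l=(v_l-v_j)w_jw_l$, for $j<l$ in $S$. The Gaussian process $f$ has covariance $s^{-2}a(t)^Ta(t')$, so its standard deviation is at least $\varsigma/K^2$.

Let $G$ be $f$ divided by its standard deviation. Then
$$
\operatorname{Var}G'=\frac{\|a'\|^2}{\|a\|^2}-\frac{(a^Ta')^2}{\|a\|^4}.
$$
Since $a_{jl}'=(w_j+w_l)a_{jl}$, this is the variance of $w_j+w_l$ under the weights $a_{jl}^2/\|a\|^2$. A standard deviation is at most half the range, so
$$
\int_0^T(\operatorname{Var}G')^{1/2}dt\le\int_0^T\Big(\frac1{v_--t}-\frac1{v_+-t}\Big)dt=\log\frac{v_-(v_+-T)}{v_+(v_--T)}=:\ell.
$$

For a smooth centered Gaussian process of unit variance, Rice's formula (Azaïs and Wschebor, 2009, Chapter 3) gives the expected number of upcrossings, or of downcrossings, of a level $x$ as $(2\pi)^{-1}e^{-x^2/2}\int(\operatorname{Var}G')^{1/2}dt$. If $\min|G|<\alpha$, then either $|G(0)|\le\alpha$, or $G$ crosses $\alpha$ downward, or it crosses $-\alpha$ upward. These events have total probability at most $\alpha+\ell/\pi$. ∎

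### Proof of Theorem 2

#### Part I: the upper bound

The zero estimator has bounded error, so we may assume $\psi\le c_1\sqrt n$. Since $H(\tau^2)=0$, definition (4) gives $|H(\hat t)|\le2\sup|\hat H-H|$. Lemma 4, (S.4) and Condition 2 then yield
$$
|\hat t-\tau^2|\lesssim_P\psi/(\Delta\sqrt n).
$$

On the event (S.4), more than half of the $Y_j$ are within $\zeta$ of $m$, so $|\tilde m-m|\le\zeta$. Consequently
$$
\{j:|\theta_j|>4\zeta\}\subseteq\hat S\subseteq S,\qquad \|\hat\theta-\theta\|\le4\zeta\sqrt s. \tag{S.6}
$$
We also have $n^{-1}\|y\|\theta=\{\|y\|^2/(n\omega)\}\rho$, and $\|y\|^2/(n\omega)-1\lesssim_Pn^{-1/2}$. Lemma 2 gives $\max_{j\in S}|\hat v_j-v_j|\lesssim_P(s/n)^{1/2}$. So the vector $b$ in (5) satisfies
$$
\|b-\beta(\hat t)\|\le Cn^{-1/2}\|\hat\theta-\theta\|+X,\qquad X\lesssim_P(s/n)^{1/2}. \tag{S.7}
$$
Combining (S.1), (S.2), (S.6), (S.7) and Lemma 1 gives $\|\hat\beta-\beta^*\|\lesssim_P\psi/(\Delta\sqrt n)$.

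Now suppose $W+B$ is observed and $s>\sqrt p$. We may assume $\sqrt p\le c_1\sqrt n$. Compute $Y$ from $W+B$, so that $m=0$, and take $\hat m=0$ and $\hat\theta=Y$. In Lemma 4 we then have $f_2=f_4=0$, and so $\sup|\hat H-H|\lesssim_P\sqrt p$. Also $\|\hat\theta-\theta\|\lesssim_P\sqrt p$. The same argument gives the rate $\sqrt p/(\Delta\sqrt n)$.

#### Part II: reduction of the lower bound to a sum

The quantity $r_n$ is nonincreasing in $n$. It therefore suffices to treat $\psi/\sqrt n\le c_3\Delta$, for a small constant $c_3$. Put $N=2n$ and
$$
v=T+1,\qquad t_0=T/2,\qquad b_0=\frac1{8(T+2)},\qquad g=\frac{2(T+2)^2\Delta}{b_0}.
$$
We have $g\le1$ because $\Delta\le c_0$. Let $V=\operatorname{diag}(v+g,v,\dots,v)$ and
$$
\rho=\big(-b_0(v+g-t_0),\ b_0(v-t_0),\ \gamma_3,\dots,\gamma_p\big)^T,\qquad L=\sum_{j\ge3}\gamma_j.
$$
The first two entries of $\rho$ have joint norm at most $1/4$. Direct calculation gives
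$$
h(t)=\frac{(b_0g-L)(t-t_L)}{(v-t)(v+g-t)},\qquad t_L=t_0-\frac{L(v+g-t_0)}{b_0g-L}.
$$

Call $\gamma$ *admissible* if it has at most $s-2$ nonzero entries, $\|\gamma\|\le1/4$ and $|L|\le c_2\Delta$. For small $c_2$, admissibility implies $|L|\le b_0g/2$ and $t_L\in[0,T]$, and hence $|h(t)|\ge\Delta|t-t_L|$. For any $\omega\in[1,2]$, the matrix in Condition 1 then has eigenvalues in $[1/2,5/2]$. As in Theorem 1(a), $(V,\rho,\omega)$ comes from a model in $\Theta(s,\Delta)$ with
$$
\tau^2=t_L,\qquad \beta^*_1=\rho_1/(v+g-t_L).
$$
Both are monotone functions of $L$, with derivatives at least $c/\Delta$ in absolute value.

It now suffices to construct two priors on $\gamma$ with the following properties.

1. Under each prior, with probability at least $0.98$, $\gamma$ is admissible and $L$ lies in a fixed interval. The two intervals are at least $c\psi/\sqrt n$ apart.
2. The two marginal laws of the data are within $0.2$ in total variation.

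Indeed, suppose an estimator had error below a small multiple of $\psi/(\Delta\sqrt n)$ with probability $0.9$. By property 1, it would give a test between the priors with error probabilities summing to at most $0.24$. Property 2 forces that sum to be at least $0.8$.

#### Part III: the sparse case

Let $s\le\sqrt p$ and $\omega=1$, and suppose that even $W+B$ is observed. We use the priors of Collier et al. (2017), with a calculation as in Cai and Guo (2017). The first prior is $\gamma=0$. Under the second, $\gamma$ equals $a$ on a uniformly random $(s-2)$-subset $A$ of $\{3,\dots,p\}$ and is zero elsewhere, where
$$
a^2=\log(ep/s^2)/(200N).
$$
Then $c\psi/\sqrt n\le L\le\psi/\sqrt n$ and $\|\gamma\|\le L$, so property 1 holds.

For centered normal densities $f_0,f_1,f_2$ with covariances $\Sigma_0$, $\Sigma_0+E_1$ and $\Sigma_0+E_2$, Gaussian integration gives
$$
\int f_1f_2/f_0=\det(I-\Sigma_0^{-1}E_1\Sigma_0^{-1}E_2)^{-1/2}.
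$$
Here $\Sigma_0$ corresponds to $\gamma=0$, under which taxa $3,\dots,p$ are independent of $y$ and of the first two taxa. For perturbations $\gamma$ and $\gamma'$, the integral equals $\{1-\gamma^T\gamma'/(v\sigma_0^2)\}^{-1}$, where
$$
\sigma_0^2=1-\rho_1^2/v_1-\rho_2^2/v_2\ge15/16.
$$
Since $0\le\gamma^T\gamma'\le1/16$, it is at most $\exp(2\gamma^T\gamma')$.

Let $A'$ be an independent copy of $A$. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial. So the $\chi^2$ divergence between the two laws satisfies
$$
1+\chi^2\le Ee^{2Na^2|A\cap A'|}\le\exp\Big\{\frac{s^2}p\big(e^{2Na^2}-1\big)\Big\}\le e^{e/100}.
$$
The last step uses $x^{1/100}-1\le x/100$ with $x=ep/s^2$. This proves property 2.

For $s>\sqrt p$, apply this result with sparsity $\lfloor\sqrt p\rfloor$. That completes the lower bound for absolute abundances. It also covers compositions when $s\le C_2\sqrt p$, for any fixed $C_2$.

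#### Part IV: the dense case

Let $s>C_2\sqrt p$ with $C_2$ large. Put $\Gamma=PVP$, with pseudoinverse $\Gamma^+$, so that $\|\Gamma^+\|\le1$. Take $\omega=1+\rho^T\Gamma^+\rho$, which lies in $[1,2]$ for admissible $\gamma$. In this part $Z$ and $y$ contain all $N$ observations. The law of $Z$ is free of $\gamma$, and
$$
y\mid Z\sim N(Z\Gamma^+\rho,I).
$$

Put $G=Z\Gamma^+/(3\sqrt N)$ and $\vartheta=3\sqrt N\rho$. We have $N\ge\psi^2\ge p$. The standard bound on the norm of a Gaussian matrix therefore gives $\|G\|\le1$ with probability at least $1-e^{-N/2}$. Moreover, $G\mathbf 1=0$. On that event, for any real $m$, the response can be generated as
$$
y=G(\vartheta+m\mathbf 1+z)+(I-GG^T)^{1/2}z',
$$
with independent standard normal vectors $z$ and $z'$. Up to $e^{-N/2}$, it thus suffices to compare $\vartheta+z$ under the first prior with $\vartheta+m\mathbf 1+z$ under the second.

We construct the priors by matching moments, as in Cai and Low (2011). Set
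$$
q=\lceil\log(s^2/p)\rceil+10,\qquad a=\sqrt q/e,\qquad \kappa=\frac s{4p},\qquad m=\frac{\kappa a}{2q}.
$$
For a polynomial $F$ of degree at most $q$, Bernstein's polynomial inequality states that $|F'(x)|\le q(a^2-x^2)^{-1/2}\sup_{[-a,a]}|F|$. Hence
$$
|F(m)-F(0)|\le\kappa\sup_{[-a,a]}|F|.
$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-a,a]$, of total variation at most $\kappa$, with $\int F\,d\nu=F(m)-F(0)$ for all such $F$. Its positive and negative parts $\nu_+$ and $\nu_-$ have equal mass.

Let $\bar\nu_+$ be the reflection of $\nu_+$ about zero, and define probability measures
$$
\mu_0\propto\delta_0+\nu_++\bar\nu_+,\qquad \mu_1\propto\delta_m+\nu_-+\bar\nu_+.
$$
They have the same normalizing constant, which lies in $[1,2]$. Their first $q$ moments agree, and their common mean is zero. For $l>q$, their $l$th moments differ by some $D_l$ with $|D_l|\le m^l+\kappa a^l\le2\kappa a^l$.

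Independently for $j\ge3$, let $\vartheta_j\sim\mu_0$ under the first prior, and let $\vartheta_j+m\sim\mu_1$ under the second.

To check property 2, let $\varphi$ be the standard normal density. We have $\mu_0*\varphi\ge\varphi/2$. Expansion in Hermite polynomials gives
$$
\chi^2(\mu_1*\varphi,\mu_0*\varphi)\le2\sum_{l>q}\frac{D_l^2}{l!}\le8\kappa^2\sum_{l>q}\Big(\frac{ea^2}l\Big)^l\le8\kappa^2e^{-q}\le\frac{e^{-10}}{2p}.
$$
So the coordinates $j\ge3$ together contribute less than $0.01$ to the total variation distance. The first two coordinates are shifted by $m$ and contribute at most $m\le c_0$. This proves property 2.

To check property 1, note that under either prior each $\vartheta_j$, $j\ge3$, is bounded by $2a$ and is nonzero with probability at most $\kappa$. The sum $\sum_{j\ge3}\vartheta_j=3\sqrt NL$ therefore has standard deviation at most $\sqrt{qs}$. Its means under the two priors are $0$ and $-(p-2)m$, where
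$$
pm=\frac s{8e\sqrt q}\asymp\psi.
$$
Since $q\le\log s+11$ and $s$ is large, $\sqrt{qs}$ is an arbitrarily small fraction of $pm$.

By Chebyshev's inequality, with probability at least $0.98$, the sum is within $pm/8$ of its mean and at most $s-2$ entries are nonzero. On this event, $|L|\le C\psi/\sqrt n$ and $\|\gamma\|\le C(qs/n)^{1/2}\le C\psi/\sqrt n$. So $\gamma$ is admissible when $c_3$ is small, which proves property 1. ∎

### Proof of Theorem 3

Condition 2 implies $\beta^*\ne0$. The minimum signal condition and $\|\beta^*\|\le M^2$ then give $n\ge C_1^2M^{-4}\log p$, so Lemma 2 applies. On the event (S.4), $|\theta_j|\ge c\sqrt n|\beta_j^*|>4\zeta$ for $j\in S$. Hence $\hat S=S$ by (S.6), and
$$
\check\theta_j=\theta_j+\xi_j-\bar\xi\qquad(j\in S),
$$
where $\bar\xi$ is the average of $\xi$ outside $S$. Put $\check H(t)=\sum_{j\in S}\hat w_j(t)(\theta_j+\xi_j-\bar\xi)$.

(a) On (S.4), we have $|\check H(\check t)|\le|\check H(\tau^2)-H(\tau^2)|\le C|S|\sqrt{\log p}$. Centering therefore changes each entry by at most $C(\log p/n)^{1/2}$. Before centering, entry $j$ multiplied by $\operatorname{sgn}(\beta_j^*)$ is at least $c|\beta^*_j|-C(\log p/n)^{1/2}$. All signs are thus correct when $C_1$ is large.

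(b) For bounded fixed weights $a_j$, the sum $\sum_{j\in S}a_j(\xi_j-\bar\xi)$ has variance at most $C\{s+s^2/(p-s)\}\le Cs$. With (S.3) and (S.5), this gives $\sup|\check H-H|\lesssim_P\sqrt s$. As in Part I, it follows that $|\check t-\tau^2|\lesssim_P\Delta^{-1}(s/n)^{1/2}$.

Also $\|\check\theta-\theta\|\lesssim_P\sqrt s$. Centering over $S$ is an orthogonal projection that fixes $\beta^*$. So (S.1) and the argument for (S.7) give the bound on $\check\beta$. ∎

### Proof of Theorem 4

Put $\varepsilon=(s\log p/n)^{1/2}$, and let $t_0$ be a grid point nearest to $\tau^2$. Let $D$ be the sample second moment matrix of $(Z_i,y_i)$ minus its expectation. The population matrix has norm at most $K$. Bernstein's inequality, with a union bound over supports and nets of unit spheres, shows that with probability at least $1-C/p$,
$$
|x^TDx'|\le C\varepsilon\|x\|\|x'\|\quad\text{for all }(s+1)\text{-sparse }x,x', \tag{S.8}
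$$
and $\|R(\tau^2,\beta^*)\|_\infty\le C(\log p/n)^{1/2}$. We work on this event. On it, $\beta^*$ is feasible in (6) at $t_0$.

#### Part I: the fit near the true variance

Let $\beta^*+u$ solve (6) at $t_0$. Then $\mathbf 1^Tu=0$ and $\|u_{S^c}\|_1\le\|u_S\|_1$, so $\|u\|_1\le2\sqrt s\|u\|$. Split $u$ into blocks of $s$ entries in order of decreasing magnitude. The norms of the blocks sum to at most $\|u\|+\|u\|_1/\sqrt s\le3\|u\|$. By (S.8) and the feasibility of both vectors,
$$
(1/M-C\varepsilon)\|u\|^2\le u^T(Z^TZ/n-t_0I)u\le2C_\lambda(\log p/n)^{1/2}\|u\|_1\le C\varepsilon\|u\|.
$$
Since $\varepsilon$ is small, Lemma 1 gives $\|b_{t_0}-\beta^*\|\le C\varepsilon$. In particular, $t_0$ is not discarded.

Put $r(t,b)=\rho-(V-tI)b$. For a zero-sum, $s$-sparse $b$ with $\|b\|\le2M^2$, (S.8) gives
$$
\|R(t,b)-Pr(t,b)\|_{(s)}\le C\varepsilon.
$$
We also have $\|r(t_0,b_{t_0})\|\le C\varepsilon$. By the definition of $\tilde t$, the vector $r=r(\tilde t,\tilde\beta)$ therefore satisfies
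$$
\|Pr\|_{(s)}\le C\varepsilon. \tag{S.9}
$$

#### Part II: the fit at the selected variance

We have $r=\Sigma(\beta^*-\tilde\beta)+(\tilde t-\tau^2)\tilde\beta$. Let $x=r$ if $\Sigma$ is sparse, and let $x=\Sigma^{-1}r$ if $\Sigma^{-1}$ is sparse. In either case $x$ has at most $2ks$ nonzero entries, $x^Tr\ge\|x\|^2/M$ and $\|r\|\le K\|x\|$. By (S.9),
$$
\frac{\|x\|^2}M\le x^TPr+\frac{(\mathbf 1^Tx)(\mathbf 1^Tr)}p\le C\varepsilon\|x\|+K\Big(\frac{2ks}p\Big)^{1/2}\|x\|^2.
$$
Since $s\le c_0p$, we obtain $\|x\|\le C\varepsilon$. Hence
$$
\|\tilde\beta-\beta(\tilde t)\|=\|(V-\tilde tI)^{-1}r\|\le C\varepsilon.
$$

Let $w=(V-\tilde tI)^{-1}\mathbf 1$. Because $\tilde\beta$ sums to zero,
$$
h(\tilde t)=w^T\rho=w^Tr+\mathbf 1^T\tilde\beta=w^Tr.
$$
This equals $w^Tx$ in the first case and $(\Sigma w)^Tx$ in the second. By Condition 3, both $w$ and $\Sigma w=\mathbf 1+(\tilde t-\tau^2)w$ have bounded entries. Therefore
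$$
|h(\tilde t)|\le C\|x\|_1\le C\sqrt s\,\varepsilon.
$$
The last assertion of the theorem follows from Condition 2 and (S.1). ∎
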